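# Honest Confidence Sequences with the Oracle Property: Sharp First-Order Limits on Integrating Secondary Outcomes into Primary Outcome Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Secondary outcomes that an exposure does not affect can greatly reduce the variance of a primary outcome analysis, and penalized methods can find them from the data. The resulting Wald intervals are not honest: they undercover when secondary effects are small but not zero. We show that this conflict disappears, to first order, when a study is monitored as data accrue.

For smooth, uniformly nondegenerate estimating equations with bounded moments and a fixed number of secondary coefficients, we construct a confidence sequence that covers at all times after a burn-in, whatever the secondary effects are. Let $V_0$ be the variance without borrowing, and $V_J$ the oracle variance given the unknown zero set $J$. With $a=\log(1/\alpha)$ and an iterated-logarithm term $\ell_n$, the half-length is at most
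$$\{1+o_P(1)\}\sqrt{2\max\{V_0a,\;V_J(a+\ell_n)\}/n}\qquad\text{as } n\to\infty,\ a+\ell_n\to\infty .$$
At a fixed level this is the oracle length, and no minimum-signal condition is needed. In Gaussian linear models with bounded covariates, no honest sequence improves on this formula on average over parameters and sample sizes. If intervals must almost surely be short at *all* large $n$, the best variance constant in these models is $\max(V_J,V_0/4)$. The optimality results are asymptotic, and convergence is slow.

## 1 Introduction

A biomedical study is built around one primary outcome, but it usually records many others, such as laboratory values or the components of a risk score. When the exposure has no effect on one of these secondary outcomes, the estimated effect is pure noise, and that noise can be regressed out of the primary estimate. The analyst, however, rarely knows which secondary effects vanish.

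Chen, Han and He (2022) and Chen, Wang and Chen (2023) borrow information through over-identified working models supplied by the user; see Wolf et al. (2024) for a critical discussion. Deng et al. (2025) removed the need for this input. Their PEPSI estimator learns the set $J$ of zero secondary coefficients, and at each fixed distribution it has the variance $V_J$ of an oracle who knows $J$. In their study of smoking and liver fat, the relative efficiency $\mathrm{RE}=V_0/V_J$ over the naive estimator exceeded four for several coefficients.

The question behind this work is whether such a gain can be had without risking the validity of the primary analysis. Call a procedure *honest* if its coverage holds uniformly over the secondary effects. At a fixed sample size the answer is discouraging. Effects of order $n^{-1/2}$ are mistaken for zeros, and Wald intervals after consistent selection then undercover (Leeb and Pötscher, 2005). Honest sets built on sparse estimators must be large (Pötscher, 2009), and other honest intervals can gain only a limited amount (Pratt, 1961; Armstrong and Kolesár, 2018).

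Trials and biobanks are often analysed repeatedly. The appropriate object is then a *confidence sequence*, which covers at all sample sizes simultaneously (Darling and Robbins, 1967; Howard et al., 2021; Waudby-Smith et al., 2024). Without borrowing, its half-length is about $\sqrt{2V_0(a+\ell_n)/n}$. Here $a$ pays for the confidence level and $\ell_n\approx\log\log n$ pays for monitoring. The iterated logarithm is necessary (Farrell, 1964; Agrawal et al., 2026). Duchi and Haque (2024) showed that in semiparametric models a deterministic radius must infinitely often be at least of order $\sqrt{V_0\log\log n/n}$.

The closest positive result we know is due to van der Pas and Grünwald (2018), who reconcile consistent selection with near-minimax estimation and optional stopping. Their result concerns rates, and does not give honest intervals with the oracle variance.

In this paper we introduce HASI, **H**onest **A**nytime-valid **S**econdary outcome **I**ntegration, and establish three results. The upper bounds assume a uniform Gaussian approximation (Condition 1) and a burn-in. The lower bounds hold in regular parametric families, and match the upper bounds exactly in Gaussian linear models with bounded covariates.

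1. **The oracle property can be honest.** At a fixed level, HASI has the oracle length in probability while covering for all secondary effects (Theorems 1 and 2). As the primary effect tends to zero, the associated test divides the required sample size by the full factor RE (Corollary 2).
2. **The exact cost is a maximum.** Borrowing replaces $V_0(a+\ell_n)$ by $\max\{V_0a,V_J(a+\ell_n)\}$. On average over parameters and sample sizes, nothing smaller is possible (Theorem 3).
3. **The pathwise gain has a ceiling of four.** If intervals must almost surely be short at all large sample sizes, the attainable relative efficiency is $\min(\mathrm{RE},4)$ (Theorems 2 and 3).

## 2 Preliminaries

### 2.1 A Motivating Example

An exact calculation shows the mechanism. Let $(Y_i,\tilde Y_i)$ be i.i.d. normal with means $(\beta,\theta)$, unit variances and known correlation $\rho\in(0,1)$. Denote the sample means by $(\hat\beta_n,\hat\theta_n)$, and put
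$$T_n=\sqrt n(\beta-\hat\beta_n),\qquad Z_n=\sqrt n\,\hat\theta_n,\qquad D_n=\sqrt n\,\theta/\rho .$$
The process $\exp(D_nT_n-D_n^2/2)$ is a martingale. By Ville's inequality, with probability at least $1-\alpha_1$,
$$T_n^2\le 2\log(1/\alpha_1)+(D_n-T_n)^2\quad\text{for all }n.$$
Moreover, $Z_n-\rho(D_n-T_n)$ is $n^{-1/2}$ times a centred Gaussian random walk with step variance $1-\rho^2$. Let $u_n$ be any boundary that a standard Gaussian walk $S_n$ satisfies in the form $|S_n|\le u_n\sqrt n$ for all $n$ with probability at least $1-\alpha_2$. Then for every $(\beta,\theta)$, with probability at least $1-\alpha_1-\alpha_2$,
$$n(\hat\beta_n-\beta)^2\le 2\log(1/\alpha_1)+\rho^{-2}\bigl(|Z_n|+\sqrt{1-\rho^2}\,u_n\bigr)^2\quad\text{for all }n. \tag{1}$$

The unknown $\theta$ tunes the martingale and then drops out. When $\theta=0$, the term $Z_n$ is bounded in probability, so the growing boundary $u_n$ is charged only to the residual variance. As $\rho\to1$, (1) becomes a sequential analogue of the interval of Pratt (1961).

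For example, take $\rho^2=0.9$, $\alpha_1=0.04$, $\alpha_2=0.01$, and the normal-mixture boundary $u_n^2=(1+1/n)\log\{(n+1)/\alpha_2^2\}$ of Robbins (1970). At $n=10^4$ and $\theta=0$, the median half-length in (1) is $3.32$ standard errors. The same mixture at level $0.05$ without borrowing gives $3.90$.

The interval (1) is not optimal, and it does not shrink when $\theta\ne0$. Section 3 removes both defects.

### 2.2 Notations and Basic Set-up

Let $O_1,O_2,\ldots$ be i.i.d. from $P\in\mathcal P$, each containing covariates, a primary outcome and secondary outcomes. Write $\vartheta=(\beta,\theta_1,\ldots,\theta_q)^T$, with coordinates numbered $0,\ldots,q$. The scalar $\beta$ is the primary coefficient of interest, and the $\theta_j$ are the coefficients of the secondary working models. The zero set is $J_P=\{j:\theta_j=0\}$.

Let $\hat\vartheta_n=(\hat\beta_n,\hat\theta_n^T)^T$ be the unpenalized estimator. Let $\Omega$ be its asymptotic covariance and $\hat\Omega_n$ an estimate of $\Omega$. For $J\subseteq\{1,\ldots,q\}$ define
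$$V_0=\Omega_{00},\qquad V_J=\Omega_{00}-\Omega_{0J}\Omega_{JJ}^{-1}\Omega_{J0},$$
so that $V_\emptyset=V_0$. For just-identified working models, $V_{J_P}$ is the PEPSI variance (Section S1).

**Condition 1.** There are $K\ge1$, $\kappa>0$ and $r(m)\to0$ such that the following holds for every $P\in\mathcal P$. The eigenvalues of $\Omega$ lie in $[1/K,K]$. On an extended probability space there are i.i.d. $G_i\sim\mathcal N(0,\Omega)$ for which, with probability at least $1-r(m)$,
$$\sqrt n\,\|\hat\vartheta_n-\vartheta-\bar G_n\|+\|\hat\Omega_n-\Omega\|\le n^{-\kappa}\quad\text{for all }n\ge m. \tag{2}$$

Uniform strong approximations were used for confidence sequences by Waudby-Smith, Kennedy and Ramdas (2023). The next result verifies the condition.

**Proposition 1.** *Let $\hat\vartheta_n$ be a subvector of the root of stacked just-identified equations $\sum_{i\le n}\Psi(O_i;\eta)=0$, and let $\hat\Omega_n$ be the corresponding block of the sandwich estimator. Suppose that a root with nonsingular Jacobian is the only root. Suppose also that, for a constant $K_0$ and every $P\in\mathcal P$:*

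- *$E\Psi(O;\eta_P)=0$, and at $\eta_P$ we have $\|(E\,\partial_\eta\Psi)^{-1}\|\le K_0$ and $E\Psi\Psi^T\succeq I/K_0$;*
- *on the unit ball around $\eta_P$, $\Psi$ is twice continuously differentiable, and $\Psi$ and its first two derivatives are bounded by a function $F(O)$ with $EF^4\le K_0$.*

*Then Condition 1 holds with $\kappa=1/7$ and $r(m)=O(m^{-1/3})$.*

This covers nondegenerate least squares and logistic working models with bounded eighth moments. The working models need not be correct.

Fix $\alpha\in(0,1/2)$ and a first analysis time $n_0$. Intervals $C_n$ computed from $O_1,\ldots,O_n$ are **honest** over $\mathcal P$ if
$$\inf_{P\in\mathcal P}P\{\beta\in C_n\text{ for all }n\ge n_0\}\ge1-\alpha .$$
Put
$$a=\log(1/\alpha),\qquad \ell_n=\log\log(en/n_0),\qquad W_n=n|C_n|^2/8,$$
so that $C_n$ has half-length $\sqrt{2W_n/n}$. The central quantity of the paper is
$$W_n^*(J)=\max\{V_0a,\;V_J(a+\ell_n)\}.$$

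## 3 The HASI Framework

### 3.1 Single Candidate Set

We first fix a set $J$ of coefficients that may or may not be zero. With hats denoting plug-in values from $\hat\Omega_n$, define
$$\hat\beta_{n,J}=\hat\beta_n-\hat\Omega_{0J}\hat\Omega_{JJ}^{-1}\hat\theta_{n,J},\qquad Q_n=n\,\hat\theta_{n,J}^T\hat\Omega_{JJ}^{-1}\hat\theta_{n,J}.$$
The estimator $\hat\beta_{n,J}$ has asymptotic variance $V_J$ when $\theta_J=0$, and $Q_n$ tests that hypothesis. For empty $J$, take $\hat\beta_{n,J}=\hat\beta_n$ and $Q_n=0$.

Epoch $k\ge1$ consists of the sample sizes in $[n_0e^{k-1},n_0e^k)$. Let
$$y(t)=\log\frac{6t\log^2(et)}{\alpha},\qquad b_s(y)=\sqrt{2\{y+1+s\log(4y)\}},$$
and set
$$u_k=b_{|J|+1}(y(k))+2,\qquad t_k=\min(k,\,5+2\log u_k),\qquad z_k=b_1(y(t_k))+1 .$$
Then $z_k\le u_k$. For $n$ in epoch $k$, as $a+\ell_n\to\infty$,
$$u_k^2=\{2+o(1)\}(a+\ell_n),\qquad z_k^2=2a+o(a+\ell_n). \tag{3}$$
Thus $u_k$ is a monitoring boundary, while $z_k$ is to first order a fixed-sample critical value.

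**Algorithm 1** (for $n$ in epoch $k$).

1. Write $I_n(z)=\hat\beta_n\pm z(\hat V_0/n)^{1/2}$ for the naive interval with critical value $z$.
2. If $Q_n>u_k^2$, return $C_{n,J}=I_n(u_k)$.
3. Otherwise form the borrowing interval
$$I_n^{\rm bor}=\hat\beta_{n,J}\pm n^{-1/2}\Bigl[\{\hat V_J(u_k^2-Q_n)\}^{1/2}+\hat V_0^{1/2}\Bigr],$$
and return as $C_{n,J}$ the convex hull of $I_n^{\rm bor}\cup I_n(z_k)$.

If the estimator is undefined or $\hat\Omega_n$ is not positive definite, return $\mathbb R$.

The rationale is as follows. A nonzero $\theta_J$ of standardized size $\delta$ is harmless while $n\delta^2\lesssim1$. Step 2, a test of the type used by Hannan and Quinn (1979), detects it once $n\delta^2\gtrsim u_k^2$. Borrowing can mislead only in between, and this lasts $O(\log u_k)$ epochs. The analyst does not know which epochs these are, but they are determined by $P$. The protective interval $I_n(z_k)$ therefore needs a correction for only that many epochs.

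**Theorem 1.** *Assume Condition 1. There is $n_*(\alpha)$, depending otherwise only on $|J|$, $K$, $\kappa$ and $r(\cdot)$, such that the following hold when $n_0\ge n_*(\alpha)$.*

*(a) The sequence $C_{n,J}$ is honest over $\mathcal P$.*

*(b) On every sample for which the estimator is defined and $\hat\Omega_n\succ0$, we have $C_{n,J}\subseteq I_n(u_k+1)$.*

*(c) Along any sequence of $(P,\alpha,n_0,n)$ with $\theta_J=0$, $n\ge n_0$, $n\to\infty$ and $a+\ell_n\to\infty$, the endpoints of $C_{n,J}$ are*
$$\beta\pm\{1+o_P(1)\}\sqrt{2W_n^*(J)/n}.$$

*(d) For fixed $\alpha$, $n_0$ and $P$ with $\theta_J=0$, almost surely*
$$\limsup_{n\to\infty}W_n/\ell_n\le\max(V_J,V_0/4).$$

Parts (a) and (b) say that a wrong candidate costs neither coverage nor first-order length. Part (c) says that a correct candidate gives $W_n\sim V_J\ell_n$ at a fixed level, as it would if $\theta_J=0$ were known.

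### 3.2 Multiple Candidate Sets

When the zeros are unknown, run Algorithm 1 at level $\alpha2^{-q}$ for every $J\subseteq\{1,\ldots,q\}$. The HASI interval is $C_n=\bigcap_J C_{n,J}$.

**Theorem 2.** *Assume Condition 1 with $q$ fixed, and let $n_0\ge n_*(\alpha2^{-q})$ for every $J$.*

*(a) The sequence $C_n$ is honest over $\mathcal P$. So is $C_{n,\hat J_n}$, for any data-dependent choice $\hat J_n$.*

*(b) Along any sequence of $(P,\alpha,n_0,n)$ with $n\ge n_0$, $n\to\infty$ and $a+\ell_n\to\infty$,*
$$C_n\subseteq\beta\pm\{1+o_P(1)\}\sqrt{2W_n^*(J_P)/n}.$$

*(c) For fixed $\alpha$, $n_0$ and $P$, almost surely $\limsup_n W_n/\ell_n\le\max(V_{J_P},V_0/4)$.*

Since $P$ may vary in (b), the length bound is uniform as well as the coverage. The nonzero secondary effects may be arbitrarily small.

There is no need to compute all $2^q$ intervals. One may take for $\hat J_n$ the zeros selected by PEPSI, after any tuning or screening. By (a), that selection cannot damage coverage. Whenever $P(\hat J_n=J_P)\to1$, the bound in (b) is retained.

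The number of candidate coefficients may even be infinite, as when each secondary outcome enters through a whole basis of transformations.

**Corollary 1.** *Suppose there are countably many coefficients $\theta_j$, and that Condition 1 holds for the first $q$ of them for every $q$, with constants that may depend on $q$. For fixed $\alpha$ there is an honest sequence with the following property. At every fixed $P$, with $V_\infty=\inf_qV_{J_P\cap\{1,\ldots,q\}}$,*
$$W_n/\ell_n\le V_\infty+o_P(1),\qquad \limsup_nW_n/\ell_n\le\max(V_\infty,V_0/4)\quad\text{almost surely}.$$

### 3.3 Optimality

Let $U\subseteq\mathbb R^{1+q}$ be open, and let $\{P_v:v\in U\}$ be mutually absolutely continuous laws with $\vartheta(P_v)=v$. Write $\lambda=\log(dP_{v+h}/dP_v)$. Call the family **regular with covariance** $\Sigma(\cdot)$ if $\Sigma$ is continuous and positive definite and, as $h\to0$, uniformly on compact sets,
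$$E_{v+h}\lambda=\tfrac12h^T\Sigma(v)^{-1}h+o(\|h\|^2),\qquad E_{v+h}\lambda^2+E_v(e^\lambda-1)^2=O(\|h\|^2).$$
For such a family we compute $V_0$, $V_J$ and $W_n^*(J)$ from $\Sigma(v)$, and write $U_J=\{v\in U:v_J=0\}$.

A nondegenerate Gaussian linear model with bounded covariates contains a regular family with $\Sigma=\Omega$. Indeed, let its coefficient vector $\eta$ have information $\mathcal I$, and let $\vartheta=H\eta$. Then $\Omega=H\mathcal I^{-1}H^T$, and the subfamily
$$\eta(v)=\eta_0+\mathcal I^{-1}H^T\Omega^{-1}(v-H\eta_0)$$
has information $\Omega^{-1}$.

**Theorem 3.** *Let the intervals $C_n$ be honest over a regular family, and let $\epsilon>0$.*

*(a) Let $(\alpha,n_0,N)$ and the procedure vary, with $N\ge n_0$. Put $m=\lceil\sqrt{n_0N}\rceil$, and suppose that $a+\ell_N\to\infty$ and $(a+\ell_N)/m\to0$. Let $\pi_n\propto1/n$ be probability weights on $\{m,\ldots,N\}$. For every compact box $B\subset U_J$ of positive volume $|B|$ in $U_J$,*
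$$\frac1{|B|}\int_B\sum_{n=m}^N\pi_n\,P_v\{W_n<(1-\epsilon)W_n^*(J)\}\,dv\le2\alpha+o(1).$$

*(b) Fix $\alpha$, $n_0$ and the procedure. For almost every $v\in U_J$,*
$$\liminf_nP_v\{W_n<(1-\epsilon)V_J\ell_n\}\le2\alpha,\qquad P_v\{\limsup_nW_n/\ell_n<V_J\}\le2\alpha .$$

*(c) In the setting of (b), for every $v\in U$,*
$$P_v\{\limsup_nW_n/\ell_n<V_0/4\}\le2\alpha .$$

An allowance of order $\alpha$ is unavoidable, since an honest procedure may report empty intervals with probability $\alpha$.

When $\Sigma=\Omega$, Theorems 2 and 3 determine the first-order value of the secondary outcomes.

- **A single analysis, with $\alpha\to0$.** Here $\ell_n=0$ and $W_n^*=V_0a$. Honest borrowing gains nothing.
- **Moderate monitoring, with $\ell_n\le(\mathrm{RE}-1)a$.** Again $W_n^*=V_0a$. The sequence is as short as the naive fixed-sample interval, so the secondary outcomes pay the whole cost of monitoring.
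- **Longer monitoring.** Now $W_n^*=V_J(a+\ell_n)$. Even an oracle cannot do better, as Theorem 3 shows when applied to the subfamily $U_J$ with an empty candidate set.

The factor four also has a simple explanation. Infinitely often, the naive estimate strays from the truth by nearly a full naive half-length. At such times the data resemble a typical sample from a distribution with small nonzero secondary effects. An honest interval must then sometimes reach from the truth to the naive estimate, which is half the naive length.

## 4 Application

**Sample size of a sequential test.** Write $n(\beta,V)=2V\beta^{-2}\log\log(1/|\beta|)$.

**Corollary 2.** *Fix $\alpha$ and $n_0$.*

*(a) In the setting of Theorem 2, let $\tau=\inf\{n\ge n_0:0\notin C_n\}$. Then $P(\tau<\infty)\le\alpha$ whenever $\beta=0$. Along any sequence in $\mathcal P$ with $0\neq\beta\to0$,*
$$\tau\le\{1+o_P(1)\}\,n(\beta,V_{J_P}).$$
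*In the Gaussian location model with known covariance, using sample means, also $E\tau\le\{1+o(1)\}n(\beta,V_{J_P})$.*

*(b) In a regular family, let $v\in U_J$ have $v_0=0$, and let $\tau$ be any stopping time with $P_v(\tau<\infty)\le\alpha$. For each $\epsilon>0$ there are alternatives in $U_J$ tending to $v$ along which*
$$P\{\tau\le(1-\epsilon)n(\beta,V_J)\}\le\alpha+o(1).$$

Taking $q=0$ in (b) gives the benchmark $n(\beta,V_0)$ for tests that use only the primary outcome.

Agrawal et al. (2026, Theorem 3.2) prove an iterated-logarithm lower bound on $E\tau$ with a constant proportional to $1/R$. Here $R$ bounds the divergence to one fixed null, divided by the divergence $\mathrm{KL}_{\inf}$ to the nearest null. In the Gaussian location model, along the least favourable direction in $U_J$, these divergences are $\beta^2/(2V_J)$ and $\beta^2/(2V_0)$, so $R=\mathrm{RE}$. Part (a) gives
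$$E\tau\le\{1+o(1)\}R^{-1}\,\mathrm{KL}_{\inf}^{-1}\log\log \mathrm{KL}_{\inf}^{-1}.$$
Their dependence on $R$ is therefore of the right order.

**The liver study.** The table treats three relative efficiencies reported by Deng et al. (2025) as population values. It gives the limiting length of HASI relative to the naive sequence at a fixed level. No data were reanalysed.

| Effect of smoking | RE | Length ratio in probability | Pathwise length ratio |
|---|---|---|---|
| Liver risk score, age $\ge65$ | 5.137 | 0.44 | 0.50 |
| Liver risk score, overall | 4.140 | 0.49 | 0.50 |
| Measured liver fat, age $\ge65$ | 1.561 | 0.80 | 0.80 |

HASI always contains the naive fixed-sample Wald interval. It can shorten the monitoring of such a cohort, but it cannot turn a nonsignificant single analysis into a significant one.

## 5 Discussion

Under Condition 1, learning zero coefficients is compatible with uniform validity and the oracle variance, provided inference is time-uniform. The proofs do not use the fact that the $\theta_j$ belong to secondary outcomes. They could equally be the coefficients of other covariates in the primary regression, which is the classical setting of inference after variable selection.

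There are three limitations. First, $\log\log n$ grows very slowly, and the constants in Algorithm 1 were chosen for short proofs. With one candidate coefficient and $\alpha=0.05$, the boundary $u_1$ already exceeds 6. At realistic sample sizes, Algorithm 1 is therefore longer than a well-tuned ordinary sequence. Section 2.1 shows that finite-sample gains exist, but we have not found the best ones.

Second, the uniform length bound treats $q$ as fixed, and Corollary 1 is pointwise in $P$. Third, the gain requires exact zeros, as the oracle's does, although validity does not.

## Supplementary Material: Proofs

Throughout, $c$ denotes a constant that may change from line to line.

### S1 Proposition 1 and the PEPSI variance

For i.i.d. variables with bounded variance, apply Kolmogorov's inequality on dyadic blocks. It shows that the sample mean is within $n^{-1/3}$ of its expectation for all $n\ge m$, except with probability $cm^{-1/3}$. Use this for $F^2$ and for the entries of $\Psi$, $\partial_\eta\Psi$ and $\Psi\Psi^T$ at $\eta_P$.

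Let $\Gamma=E\,\partial_\eta\Psi(O;\eta_P)$ and $\phi_i=-\Gamma^{-1}\Psi(O_i;\eta_P)$. On the event just described, for $n$ above a constant, the map $\eta\mapsto\eta-\Gamma^{-1}\bar\Psi_n(\eta)$ is a contraction of a ball of radius $cn^{-1/3}$ around $\eta_P$. Its fixed point is a root with nonsingular Jacobian, so it equals $\hat\eta_n$. Taylor's theorem gives
$$\|\hat\eta_n-\eta_P-\bar\phi_n\|\le cn^{-2/3},\qquad\|\hat\Omega_n-\Omega\|\le cn^{-1/3}.$$
The assumptions also bound the eigenvalues of $\operatorname{cov}\phi_1$ above and away from zero.

We use the following result of Götze and Zaitsev (2011, Theorem 2). Any $N$ i.i.d. centred vectors $\phi_i$ with nonsingular covariance and finite fourth moment can be coupled with i.i.d. centred Gaussian vectors $G_i$ of the same covariance so that
$$E\max_{n\le N}\Bigl\|\sum_{i\le n}(\phi_i-G_i)\Bigr\|^4\le cN\,E\|\phi_1\|^4 .$$
The constant depends only on the dimension and the condition number of the covariance.

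Apply this independently on dyadic blocks. By Minkowski's inequality, the maximal discrepancy up to time $2^{j+1}$ has fourth moment at most $c2^j$. It therefore exceeds $2^{j/3}$ with probability at most $c2^{-j/3}$. Hence $\|\bar\phi_n-\bar G_n\|\le n^{-2/3}$ for all $n\ge m$, except with probability $cm^{-1/3}$.

The left side of (2) is then at most $cn^{-1/6}$, which is below $n^{-1/7}$ for large $n$. Enlarging the constant in $r$ handles small $m$. ∎

To identify the PEPSI variance, we use the notation of Deng et al. (2025). Their Theorem 2 expresses that variance as the residual variance of the primary influence function after regression on the vectors $R_mg_m$. In the just-identified case $S_m=0$, and
$$R_mg_m=A_mB_m^{-T}H_m^T(H_mC_mH_m^T)^{-1}\cdot H_mB_m^{-1}g_m .$$
The first factor has full column rank. The second is, up to sign, the influence function of the zero coefficients of model $m$. The residual variance is therefore $V_{J_P}$.

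### S2 Theorems 1 and 2 and Corollary 1

**Lemma 1.** *Let $S_n$ be a standard Gaussian random walk in $\mathbb R^s$. For $m>0$ and $y\ge1$,*
$$P\{\|S_n\|>b_s(y)\sqrt n\text{ for some }n\in[m,em)\}\le e^{-y}.$$

*Proof.* We use the mixture method of Robbins (1970). With $t=y/m$, the process
$$(1+tn)^{-s/2}\exp\Bigl\{\frac{t\|S_n\|^2}{2(1+tn)}\Bigr\}$$
is a nonnegative martingale with mean one. By Ville's inequality it stays below $e^y$ with probability at least $1-e^{-y}$. For $n\in[m,em)$ we have $y\le tn<ey$, so on that event
$$\|S_n\|^2/n\le(1+1/y)\{2y+s\log(1+ey)\}\le b_s(y)^2. \qquad∎$$

**Proof of Theorem 1(a).** Fix $P$. Put $J^+=\{0\}\cup J$, $s=|J|+1$ and $\delta=\|\Omega_{JJ}^{-1/2}\theta_J\|$. Comparison with an integral gives $\sum_{k\geq 1} e^{-y(k)}\le\alpha/3$.

*Critical epochs.* Call epoch $k$ critical if it contains an $n$ with $1/2<n\delta^2\le6u_k^2$. The critical epochs $k_1<k_2<\cdots$ are nonrandom. They satisfy $n_0e^{k_1}\delta^2>1/2$ and $n_0e^{k_j-1}\delta^2\le6u_{k_j}^2$. Dividing these inequalities gives
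$$j\le k_j-k_1+1<2+\log(12u_{k_j}^2)<5+2\log u_{k_j}.$$
Also $j\le k_j$. Hence $t_{k_j}\ge j$, and $\sum_je^{-y(t_{k_j})}\le\alpha/3$.

*The good event.* Choose $n_*$ so that every $n\ge n_*$ satisfies $r(n)\le\alpha/3$, $Kn^{-\kappa}\le1/2$ and
$$(1-Kn^{-\kappa})^{-1/2}(b+\sqrt K n^{-\kappa})\le b+1\quad\text{for }0\le b\le b_s(y(1+\log n)). \tag{4}$$
This is possible because the upper limit for $b$ is $O(\sqrt{\log\log n})$. By Condition 1 and Lemma 1, the following hold together with probability at least $1-\alpha$:

- the bound (2) for all $n\ge n_0$;
- $\sqrt n\|\Omega_{J^+J^+}^{-1/2}\bar G_{n,J^+}\|\le b_s(y(k))$ throughout every epoch $k$;
- $\sqrt n|\bar G_{n,0}|\le b_1(y(t_k))V_0^{1/2}$ throughout every critical epoch $k$.

Work on this event, with $n$ in epoch $k$. Then $k\le1+\log n$ and
$$(1-Kn^{-\kappa})\Omega\preceq\hat\Omega_n\preceq(1+Kn^{-\kappa})\Omega. \tag{5}$$
By (4) and (5), $\beta\in I_n(z_k)$ whenever $k$ is critical.

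Define
$$\xi=\sqrt n\,\hat\Omega_{JJ}^{-1/2}(\hat\theta_{n,J}-\theta_J),\qquad \mu=\sqrt n\,\hat\Omega_{JJ}^{-1/2}\theta_J,\qquad \nu=\hat\Omega_{JJ}^{-1/2}\hat\Omega_{J0},$$
and define $\zeta$ by $\sqrt n(\hat\beta_n-\beta)=\hat V_J^{1/2}\zeta+\nu^T\xi$. Then
$$\|\nu\|^2=\hat V_0-\hat V_J,\qquad Q_n=\|\xi+\mu\|^2,\qquad \sqrt n(\hat\beta_{n,J}-\beta)=\hat V_J^{1/2}\zeta-\nu^T\mu .$$
The Schur complement formula, (4) and (5) give
$$\|\xi\|^2+\zeta^2=n\|\hat\Omega_{J^+J^+}^{-1/2}(\hat\vartheta_n-\vartheta)_{J^+}\|^2\le(u_k-1)^2. \tag{6}$$

*Coverage.* There are three cases.

1. Suppose $Q_n>u_k^2$. Cauchy–Schwarz and (6) give $\sqrt n|\hat\beta_n-\beta|\le\hat V_0^{1/2}u_k$, so $\beta\in I_n(u_k)$.
2. Suppose $Q_n\le u_k^2$ and $\|\mu\|\le1$. The triangle inequality and (6) give $Q_n+\zeta^2\le u_k^2$. Also $|\nu^T\mu|\le\hat V_0^{1/2}$. Hence $\beta\in I_n^{\rm bor}$.
3. Suppose $Q_n\le u_k^2$ and $\|\mu\|>1$. Then $\|\mu\|\le Q_n^{1/2}+\|\xi\|\le2u_k$. By (5), $\|\mu\|^2/2\le n\delta^2\le3\|\mu\|^2/2$. So $k$ is critical, and $\beta\in I_n(z_k)$.

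In each case $\beta\in C_{n,J}$.

**Proof of (b).** Only the case $Q_n\le u_k^2$ needs an argument. We have $\sqrt n|\hat\beta_{n,J}-\hat\beta_n|\le\|\nu\|Q_n^{1/2}$, so Cauchy–Schwarz gives
$$\sqrt n|\hat\beta_{n,J}-\hat\beta_n|+\{\hat V_J(u_k^2-Q_n)\}^{1/2}\le\hat V_0^{1/2}u_k. \tag{7}$$
Thus $I_n^{\rm bor}\subseteq I_n(u_k+1)$. Since $z_k\le u_k$, the claim follows.

**Proof of (c).** By Condition 1, along the sequence $Q_n=O_P(1)$, both centres are $\beta+O_P(n^{-1/2})$, and $\hat\Omega_n-\Omega=o_P(1)$. Also $1/K\le V_J\le V_0\le K$. As $u_k\to\infty$, Step 3 applies with probability tending to one.

By (3), the two radii multiplied by $\sqrt n$ are $\{2V_J(a+\ell_n)\}^{1/2}$ and $(2V_0a)^{1/2}$, each up to $o_P\{(a+\ell_n)^{1/2}\}$. Taking the convex hull gives the claim.

**Proof of (d).** By the Borel–Cantelli lemma and $r(m)\to0$, almost surely (2) and (6) hold for all large $n$. Since $\mu=0$, Step 3 eventually applies.

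The hull of two intervals has length equal to the largest of three numbers: the two lengths, and the distance between the centres plus both radii. By (7),
$$\sqrt n\,|C_{n,J}|\le\max\bigl\{2\hat V_J^{1/2}u_k+2\hat V_0^{1/2},\ \hat V_0^{1/2}(u_k+1+z_k)\bigr\}.$$
For fixed $\alpha$, (3) gives $u_k^2\sim2\ell_n$ and $z_k=o(u_k)$. Squaring and dividing by $8\ell_n$ proves (d). ∎

**Proof of Theorem 2.** By a union bound, all $2^q$ sequences cover at all times with probability at least $1-\alpha$. This gives (a). For (b) and (c), use $C_n\subseteq C_{n,J_P}$ and Theorem 1. There are only finitely many possible sets $J_P$, and replacing $a$ by $a+q\log2$ changes $W_n^*$ by a factor $1+o(1)$. ∎

**Proof of Corollary 1.** For each $q$, take the sequence of Theorem 2 for the first $q$ coefficients at level $\alpha2^{-q}$. Set it equal to $\mathbb R$ before its own starting time. The intersection over $q$ is honest by a union bound.

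For each fixed $q$, the intersection inherits the bounds of Theorem 2, since a different fixed starting time changes $\ell_n$ by $o(1)$. Now take the infimum over $q$. ∎

### S3 Theorem 3

The next lemma uses a truncated second moment, a standard device in detection problems (Ingster and Suslina, 2003). Let $\mathcal F_n=\sigma(O_1,\ldots,O_n)$.

**Lemma 2.** *In a regular family, let $\mathcal K\subset U$ be compact. Suppose that $h^T\Sigma(v)^{-1}h\le1-\gamma$ on $\mathcal K$, for a fixed vector $h$ and $\gamma\in(0,1)$. Let $(\alpha,m,N)$ vary, with $m\le N$, so that*
$$x=a+\log\log(eN/m)\to\infty,\qquad x/m\to0 .$$
*Put $d_n=\sqrt{2x/n}$, and let $\pi_n\propto1/n$ on $\{m,\ldots,N\}$. Then the following hold uniformly over $v\in\mathcal K$ and events $A_n\in\mathcal F_n$, $m\le n\le N$.*

*(i) If $P_v(\bigcup_nA_n)\le\alpha$, then $\sum_n\pi_nP_{v+d_nh}(A_n)\le\alpha+o(1)$.*

*(ii) If $\alpha$ is fixed, then $P_v(\bigcap_nA_n)\le\sum_n\pi_nP_{v+d_nh}(A_n)+o(1)$.*

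*Proof.* Let $L_n$ be the likelihood ratio of $P_{v+d_nh}$ to $P_v$ on $\mathcal F_n$. Put
$$\tilde L_n=L_n1\{L_n\le e^{(1-\gamma/2)x}\},\qquad \tilde L=\sum_n\pi_n\tilde L_n .$$
Under $P_{v+d_nh}$, the variable $\log L_n$ has mean at most $\{1-\gamma+o(1)\}x$ and variance $O(x)$. Chebyshev's inequality gives $E_v\tilde L_n=1-O(1/x)$, uniformly in $n$ and $v$.

For $n\le n'$, independence and Cauchy–Schwarz give
$$E_vL_nL_{n'}\le(1+cd_nd_{n'})^n\le\exp\bigl(2cx\sqrt{n/n'}\bigr).$$
This is at most $e^{2c/x}$ when $n'>x^4n$.

For the pairs whose ratio is at most $x^4$, use instead $E_v\tilde L_n\tilde L_{n'}\le e^{(1-\gamma/2)x}$. Their total $\pi\otimes\pi$ mass is at most
$$\min\Bigl\{1,\frac{1+8\log x}{\log(N/m)}\Bigr\}\le\frac{2+8\log x}{\log(eN/m)} .$$
Since $e^x=\alpha^{-1}\log(eN/m)$, we obtain
$$\alpha\operatorname{var}_v\tilde L\le o(1)+(2+8\log x)e^{-\gamma x/2}=o(1).$$

For (i), let $A=\bigcup_nA_n$. Then
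$$\sum_n\pi_nP_{v+d_nh}(A_n)\le E_v(\tilde L1_A)+o(1)\le\alpha+(\alpha\operatorname{var}_v\tilde L)^{1/2}+o(1).$$

For (ii), fixed $\alpha$ implies $E_v|\tilde L-1|\to0$. Hence
$$P_v\Bigl(\bigcap_nA_n\Bigr)\le E_v\bigl(\tilde L1_{\bigcap_nA_n}\bigr)+o(1)\le\sum_n\pi_nE_v(L_n1_{A_n})+o(1). \qquad∎$$

For a positive definite matrix $\Sigma^*$, with corresponding variances $V_I^*$, define the directions
$$h^I=(1-\gamma)\,\frac{\Sigma^*_{\cdot0}-\Sigma^*_{\cdot I}(\Sigma^*_{II})^{-1}\Sigma^*_{I0}}{(V_I^*)^{1/2}},\qquad I\in\{\emptyset,J\}.$$
Direct calculation shows that the coordinates of $h^I$ in $I$ vanish, and that
$$h_0^I=(1-\gamma)(V_I^*)^{1/2},\qquad (h^I)^T(\Sigma^*)^{-1}h^I=(1-\gamma)^2 .$$

**Proof of Theorem 3(a).** Choose $\gamma\in(0,1)$ with $(1-\epsilon)(1+\gamma)<(1-\gamma)^2$. After cutting $B$ into finitely many boxes, we may assume that
$$(1+\gamma)^{-1}\Sigma^*\preceq\Sigma(v)\preceq(1+\gamma)\Sigma^*$$
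for one matrix $\Sigma^*$, on a compact neighbourhood $\mathcal K$ of $B$ in $U$. Lemma 2 then applies on $\mathcal K$ to $\pm h^\emptyset$ and $\pm h^J$.

With $m=\lceil\sqrt{n_0N}\rceil$ we have $x=a+\ell_N+O(1)$. So eventually, for $v\in B$ and $m\le n\le N$, the event $W_n<(1-\epsilon)W_n^*(J)$ implies
$$|C_n|<2\max\{h_0^\emptyset\sqrt{2a/n},\ h_0^Jd_n\}. \tag{8}$$
Which term is larger does not depend on $n$ or $v$. Passing to subsequences, we may assume it is always the same term.

*The first term is larger.* Then $a\to\infty$. An interval satisfying (8) misses the coordinate $w_0$ of at least one of the two points $w=v\pm\sqrt{2a/n}\,h^\emptyset$. Honesty gives $P_w(w_0\notin C_n)\le\alpha$.

Apply Lemma 2(i) at $w$ with the single sample size $n$, for which its parameter $x$ equals $a$. This gives $P_v(w_0\notin C_n)\le\alpha+o(1)$, uniformly in $v$ and $n$. Adding the two bounds proves the claim.

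*The second term is larger.* Write $h=h^J$. An interval satisfying (8) misses at least one of $v_0\pm d_nh_0$. We average over translations, as in classical proofs that superefficiency is confined to null sets, a fact due to Le Cam (1953). Since $h$ lies in the subspace $\{v_J=0\}$, the substitution $w=v\pm d_nh$ gives
$$\int_BP_v(v_0\pm d_nh_0\notin C_n)\,dv\le\int_BP_{w\mp d_nh}(w_0\notin C_n)\,dw+O(d_m).$$
For each $w\in B$, the union of the events $A_n=\{w_0\notin C_n\}$ has $P_w$-probability at most $\alpha$. By Lemma 2(i), the $\pi$-average of the right side is at most $|B|\{\alpha+o(1)\}$. Adding the two signs proves the claim.

**Proof of (b).** Let $f(v)=\liminf_nP_v\{W_n<(1-\epsilon)V_J\ell_n\}$. Since $V_J\ell_n\le W_n^*(J)$, part (a) and Fatou's lemma give $\int_Bf\le2\alpha|B|$ for every box $B$. By Lebesgue's differentiation theorem, $f\le2\alpha$ almost everywhere.

Fatou's lemma also gives
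$$P_v\{\limsup_nW_n/\ell_n<(1-\epsilon)V_J\}\le f(v).$$
Let $\epsilon\downarrow0$ along a sequence.

**Proof of (c).** Take $\Sigma^*=\Sigma(v)$, $h=h^\emptyset$, $m=\lceil\sqrt{n_0N}\rceil$ and $A_n=\{v_0+d_nh_0\notin C_n\}$. Honesty gives $P_{v+d_nh}(A_n)\le\alpha$. By Lemma 2(ii), $P_v(\bigcap_nA_n)\le\alpha+o(1)$.

Combine this with coverage at $v$. With probability at least $1-2\alpha-o(1)$, some $C_n$ with $m\le n\le N$ contains both $v_0$ and $v_0+d_nh_0$. For that $n$,
$$W_n\ge(1-\gamma)^2V_0\,x/4 .$$
Since $x/\ell_n\to1$ uniformly on $[m,N]$, Fatou's lemma yields
$$P_v\{\limsup_nW_n/\ell_n<(1-\gamma)^2V_0/4\}\le2\alpha .$$
Let $\gamma\downarrow0$. ∎

### S4 Corollary 2

(a) The level follows from honesty. Let $n_\beta=\lceil(1+\epsilon)n(\beta,V_{J_P})\rceil$, so that $\ell_{n_\beta}\sim\log\log(1/|\beta|)$. Theorem 2(b) gives
$$C_{n_\beta}\subseteq\beta\pm\{1+o_P(1)\}|\beta|/\sqrt{1+\epsilon}.$$
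Hence $P(\tau>n_\beta)\to0$.

In the Gaussian location model, choose a constant $D$ so that $I_n(u_k+1)$ has radius at most $|\beta|/2$ for all $n\ge Dn_\beta$. For these $n$, Theorem 1(b) gives $P(\tau>n)\le2\exp\{-n\beta^2/(8V_0)\}$. Therefore
$$E\tau\le n_\beta+Dn_\beta P(\tau>n_\beta)+O(\beta^{-2})=\{1+o(1)\}n_\beta .$$
Both claims follow because $\epsilon>0$ is arbitrary.

(b) Apply Lemma 2(i) with $\Sigma^*=\Sigma(v)$, $h=h^J$, $m=\lceil\sqrt N\rceil$ and $A_n=\{\tau\le n\}$. For some $n\in[m,N]$,
$$P_{v+d_nh}(\tau\le n)\le\alpha+o(1).$$
This alternative lies in $U_J$, and its primary effect satisfies $\beta^2=2(1-\gamma)^2V_Jx/n$. Since $x\sim\log\log(1/|\beta|)$, we have $n\sim(1-\gamma)^2n(\beta,V_J)$. Choose $\gamma$ with $(1-\gamma)^2>1-\epsilon$. ∎
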